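\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Safe Acceleration without Function Values:\\ Randomized Proximal Momentum, Restart, and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated gradient methods are usually kept stable on nonconvex problems by monitoring the objective or by bounding the domain. Parameter restart has been proposed as a replacement, but it has been unclear whether acceleration survives the change. Call a method \emph{safe} if, on every $L$-smooth and possibly nonconvex problem, it at most doubles the initial optimality gap with probability at least $1-\delta$. For $\delta\le 1/16$, we show that the best expected error on convex problems, among safe methods that use $N$ gradients on average and no function values, is $\Theta(LR^2\min\{1/N,\log(1/\delta)/N^2\})$. Here $R$ is the initial distance to a minimizer. In particular, no deterministic method of this kind is accelerated. The bound is attained, for composite problems too, by a proximal gradient algorithm with randomized momentum that performs no test and needs no bounded domain. Its safety and its $O(1/N)$ rate for the squared gradient mapping hold under every non-anticipating restart rule. Its convex rates hold without restart, and with periodic restart under quadratic growth. For unconstrained methods of order $p$ with Lipschitz $p$-th derivative, the corresponding optimal rate is $\min\{N,\log(1/\delta)\}/N^{p+1}$.
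\end{abstract}

\section{Introduction}
Many learning problems ask us to minimize a smooth loss plus a convex regularizer, and one often does not know whether the loss is convex. A general-purpose solver should therefore be fast when the problem is convex and should do no harm when it is not. The proximal gradient method does no harm, because each step decreases the objective, but its convex rate is only $O(1/N)$.

Momentum improves that rate to $O(1/N^2)$ \cite{Nes83,BT09}. In exchange, the iterates take long steps over ground where no gradient has been measured. Convexity controls what the objective does along such steps. Without convexity, accelerated methods typically compare function values \cite{LL15,LZLV17,GLZ19,PLDMH18} or assume that the regularizer has a bounded domain \cite{GL16}.

Zhou et al.\ \cite{ZWJLT20} asked whether parameter restart \cite{OC15} can remove these costs. Their algorithm, APG-restart, evaluates no function values, allows an unbounded domain, and decreases the objective between restart checkpoints under a freely chosen schedule. However, all its stepsizes are of order $1/L$, and no accelerated rate is shown for it. This leaves three questions.

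\emph{(a)} Can a deterministic method that never evaluates the objective guarantee descent on nonconvex problems and still be accelerated on convex ones? \emph{(b)} If not, does randomization suffice, with a nonsmooth regularizer and with the restart rule left to the user? \emph{(c)} How much speed must be given up for a prescribed level of reliability, and do higher derivatives change the answer?

We answer all three, with upper and lower bounds that match up to constants.

\subsection{Our Contributions}
A method is \emph{value-free} if it never evaluates the objective. It is \emph{$(B,\delta)$-safe} if, on every smooth problem, the probability that it multiplies the optimality gap by more than $B$ is at most $\delta$.
\begin{itemize}
\item We propose RAPG-restart (Algorithm~\ref{alg}), a value-free proximal gradient method with randomized momentum and a reliability parameter $m\ge1$. Under every restart rule that does not see future random draws, it is $(B,B^{-m})$-safe for all $B\ge1$, simultaneously over all iterations. It also drives the smallest squared gradient mapping to zero at the rate $O(1/N)$ (Theorem~\ref{thm:safe}).
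\item With the same parameters and no restart, its expected error on convex problems is $O(LR^2\min\{m/N^2,1/N\})$. With periodic restart it has an accelerated linear rate under quadratic growth (Theorem~\ref{thm:convex}).
\item This trade-off is optimal. For fixed $B$ and $\delta\le1/16$, every safe value-free gradient method has error $\Omega(LR^2\min\{\log(1/\delta)/N^2,1/N\})$ on a one-dimensional quadratic (Theorem~\ref{thm:lower}). The method may be adaptive and may have unlimited memory. So the answer to \emph{(a)} is negative.
\item For unconstrained problems we find the optimal rate at every derivative order $p$ (Corollary~\ref{cor} and Table~\ref{tab}). For $p\ge2$, function values are worth a polynomial factor even against randomized methods.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Order & Value-free, $\delta=0$ & Value-free, $2^{-N}\le\delta\le1/16$ & With function values\\
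\midrule
$1$ & $N^{-1}$ & $N^{-2}\log(1/\delta)$ & $N^{-2}$\\
$2$ & $N^{-2}$ & $N^{-3}\log(1/\delta)$ & $N^{-7/2}$\\
$p$ & $N^{-p}$ & $N^{-(p+1)}\log(1/\delta)$ & $N^{-(3p+1)/2}$\\
\bottomrule
\end{tabular}
\caption{Convex rates of safe methods, in units of $LR^{p+1}$. Both value-free columns are tight by Corollary~\ref{cor}. The last column comes from running a known optimal method \cite{Nes83,MS13,KG22,CHJJS22} and comparing the value of its output with the initial value.}\label{tab}
\end{table}

\subsection{Related Works}
\paragraph{Momentum and restart in nonconvex optimization:} The methods of \cite{LL15,LZLV17,GLZ19,PLDMH18} use function values, so our lower bound does not apply to them. When the Hessian is Lipschitz, restarting \cite{LL23} or braking \cite{US26} according to the size of the steps finds an $\varepsilon$-stationary point with $O(\varepsilon^{-7/4})$ gradients. Function values are also unnecessary for the $O(\varepsilon^{-3/2})$ complexity of second-order methods \cite{GJT23}. These results concern stationarity. We study the joint demand of nonconvex safety and convex acceleration.

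\paragraph{Randomized momentum:} The closest earlier work is on the continuized Nesterov method, which evaluates gradients at Poisson times. Even et al.\ \cite{Even21} proved its accelerated convex rates. Hermant et al.\ \cite{Her26} showed that its energy decreases in expectation on smooth nonconvex problems, and obtained the complexities $O(\varepsilon^{-2})$ and, with a Lipschitz Hessian, $O(\varepsilon^{-7/4})$ without safeguards. The principle that a gradient at a random point of a step measures the change in value without bias is also central to \cite{CMO23}, and we borrow it. What we add is a nonsmooth regularizer, arbitrary restart rules, and a failure probability with the optimal dependence on speed. To handle the regularizer we use randomized telescoping \cite{RG15}, which Asi et al.\ \cite{Asi21} applied to Moreau envelopes in convex stochastic optimization.

\paragraph{Lower bounds without function values:} Chewi et al.\ \cite{CBS23} showed that randomness and function values each reduce the cost of finding a stationary point in one dimension. Their deterministic lower bound hides increases of the objective between the queries, and we use the same device. Hiding randomly placed bumps is also a standard way to prove confidence bounds for Monte Carlo integration \cite{KR19}. We are not aware of an earlier result that links either argument to acceleration.

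\section{Preliminaries}
Norms are Euclidean, and $\log$ has base two, with $\log(1/0)=\infty$. For $p\ge1$, let $\cC_p(L)$ be the class of functions $f:\R^d\to\R$, in any dimension $d$, that are bounded below and whose $p$-th derivative is $L$-Lipschitz in operator norm. We write $f^*=\inf f$.

\begin{definition}[Value-free method]
A value-free method of order $p$ is given an initial point $x_0$ and constants $L,R>0$. It chooses query points adaptively, possibly at random, and receives $\nabla f,\dots,\nabla^pf$ at each of them. It then returns a point $\hat x$. It has budget $N$ if its expected number of queries is at most $N$ on every input.
\end{definition}

Computation and memory are unrestricted. For composite problems, a first-order query consists of one gradient and one proximal mapping.

\begin{definition}[Safety]\label{def:safe}
Let $B\ge1$ and $\delta\in[0,1]$. A method is $(B,\delta)$-safe if, for every $f\in\cC_p(L)$ and every $x_0$,
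\[
\PP\big\{f(\hat x)-f^*>B\,(f(x_0)-f^*)\big\}\le\delta .
\]
\end{definition}

Guaranteed descent is the case $B=1$, $\delta=0$. Larger values of $B$ and $\delta$ ask for less.

\begin{definition}[Optimal safe rate]
Let $\mathcal E_p(N,B,\delta)$ be the infimum, over $(B,\delta)$-safe value-free methods of order $p$ with budget $N$, of the worst value of $\E f(\hat x)-f^*$ over convex $f\in\cC_p(L)$ with a minimizer within distance $R$ of $x_0$.
\end{definition}

\section{RAPG-restart for Nonsmooth \& Nonconvex Optimization}
We consider the composite problem
\[
\min_{x\in\R^d}F(x):=f(x)+g(x).\tag{P}
\]
\begin{assum}\label{ass}
The gradient of $f$ is $L$-Lipschitz. The function $g:\R^d\to\R\cup\{+\infty\}$ is proper, lower-semicontinuous and convex. Moreover $F^*:=\inf F>-\infty$.
\end{assum}

A point $x$ is critical if $0\in\partial F(x)=\nabla f(x)+\partial g(x)$. Fix $\eta=1/(8L)$ and let $\prox_{\eta g}(z)$ be the minimizer of $g(x)+\|x-z\|^2/(2\eta)$. The gradient mapping and the Moreau envelope of $F$ are
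\[
G(z):=\frac{z-\prox_{\eta g}(z-\eta\nabla f(z))}{\eta},\qquad
h(z):=\min_x\Big\{F(x)+\frac{\|x-z\|^2}{2\eta}\Big\}.
\]
The envelope is used only in the analysis.

\begin{algorithm}[ht]
\caption{RAPG-restart}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $y_0\in\operatorname{dom}g$, reliability parameter $m\ge1$, a restart rule.
\STATE \textbf{Initialize:} $\eta=1/(8L)$, $s=1/(500m)$, $v_0=0$, $Q=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw independently $U_k$ uniform on $[0,1]$ and an integer $J_k\ge0$ with $\PP(J_k\ge j)=2^{-j}$.
\STATE $z_k=y_k+U_kv_k$.
\STATE $u_0=z_k$, and $u_{j+1}=\prox_{\eta g}(z_k-\eta\nabla f(u_j))$ for $j=0,\dots,J_k$.
\STATE $x_k=u_1$, and $r_k=\sum_{j=0}^{J_k}2^j(u_j-u_{j+1})$.
\STATE $y_{k+1}=z_k-r_k$.
\STATE $v_{k+1}=\frac{k-Q}{k-Q+32}\,\big(v_k-s(1-U_k)r_k\big)$.
\STATE If the rule calls for a restart, set $v_{k+1}=0$ and $Q=k+1$.
\ENDFOR
\STATE \textbf{Output:} the current $x_k$, at any time.
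\end{algorithmic}
\end{algorithm}

An iteration makes $\E(J_k+1)=2$ queries on average, and each $x_k$ lies in the domain of $g$. The design has three ingredients.

\paragraph{Randomized momentum:} The extrapolation stops at a uniformly random fraction $U$ of the step, and the gradient found there enters the momentum with weight $1-U$. For every $C^1$ function $h$, convex or not, Fubini's theorem gives
\begin{equation}\label{eq:id}
\E\big[h(y+Uv)-h(y)\big]=\E\big[(1-U)\inner{\nabla h(y+Uv)}{v}\big].
\end{equation}
On average, any height gained during the extrapolation is therefore paid for by the momentum. The gain $s$ controls the fluctuations around this average.

\paragraph{Unbiased proximal step:} The mapping $G$ is in general not a gradient, so \eqref{eq:id} does not apply to it. The vector $r_k$ is $\eta G(z_k)$ plus a random correction, and its mean is exactly $\eta\nabla h(z_k)$.

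\paragraph{Flexible restart:} The restart decision may depend on $F$ and on everything that has happened so far, but not on future draws. Formally, let $\cF_k$ contain all draws and decisions made before iteration $k$. We require that $(U_k,J_k)$ be independent of $\cF_k$, and call such a rule \emph{non-anticipating}. This includes fixed periods, function and gradient tests \cite{OC15}, and never restarting.

\section{Convergence Analysis of RAPG-restart}
Write $\Delta:=F(y_0)-F^*$. All proofs are in the appendix. We begin with a single proximal step.

\begin{lemma}[Envelope gradient]\label{lem:env}
Under Assumption~\ref{ass}, $h\le F$, $\inf h=F^*$, and $\nabla h$ is $\eta^{-1}$-Lipschitz. With $\gamma_k:=\|\nabla h(z_k)\|$,
\begin{gather}
\E[r_k\mid\cF_k,U_k]=\eta\nabla h(z_k),\qquad \|r_k-\eta\nabla h(z_k)\|\le\tfrac14\eta\gamma_k,\qquad \|G(z_k)\|\le\tfrac98\gamma_k,\label{eq:r}\\
\max\{F(x_k),h(y_{k+1})\}\le h(z_k)-\tfrac14\eta\gamma_k^2.\label{eq:desc}
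\end{gather}
\end{lemma}

The next lemma replaces the checkpoint descent of \cite{ZWJLT20}. It says that the $m$-th power of an energy is a supermartingale.

\begin{lemma}[Algorithm dynamic]\label{lem:dyn}
Under Assumption~\ref{ass} and any non-anticipating restart rule, there are nonnegative $\cF_{k+1}$-measurable variables $M_k$, with $M_{-1}\le\Delta$, such that for all $k\ge0$
\[
F(x_k)-F^*+\frac1{210L}\sum_{i=0}^k\|G(z_i)\|^2\le M_k,\qquad \E[M_k^m\mid\cF_k]\le M_{k-1}^m .
\]
\end{lemma}

\begin{thm}[Safety and global convergence rate]\label{thm:safe}
Under Assumption~\ref{ass} and any non-anticipating restart rule, the following hold.
\begin{enumerate}
\item For every $B\ge1$, $\PP\{\sup_kF(x_k)-F^*>B\Delta\}\le B^{-m}$.
\item $\E F(x_\tau)\le F(y_0)$ for every almost surely finite stopping time $\tau$ of $(\cF_{k+1})_k$.
\item $\E\sum_{k=0}^\infty\|G(z_k)\|^2\le210L\Delta$. With probability at least $1-2^{-m}$,
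\[
\min_{0\le k<K}\|G(z_k)\|^2\le\frac{420L\Delta}{K}\quad\text{for all }K\ge1 .
\]
\item Almost surely $\sup_kF(x_k)<\infty$, $\dist(0,\partial F(x_k))\to0$, and every limit point of $\{x_k\}$ is critical.
\end{enumerate}
\end{thm}

These guarantees hold even when the momentum coefficient tends to one. That is the regime in which the algorithm accelerates.

\begin{thm}[Accelerated convex rates]\label{thm:convex}
There is an absolute constant $C$ with the following properties. Let Assumption~\ref{ass} hold, and let $F$ be convex with a nonempty set $X^*$ of minimizers.
\begin{enumerate}
\item Without restart, and with $R=\dist(y_0,X^*)$, for all $K\ge1$
\[
\E F(x_{K-1})-F^*\le CLR^2\min\Big\{\frac m{K^2},\frac1K\Big\}.
\]
\item Suppose that $F-F^*\ge\frac\mu2\dist^2(\cdot,X^*)$ with $0<\mu\le L$. If the algorithm restarts every $q=\lceil\sqrt{8CmL/\mu}\,\rceil$ iterations, then $\E F(x_{tq-1})-F^*\le2^{-t}\Delta$ for all $t\ge1$.
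\end{enumerate}
\end{thm}

Take $m=\log(1/\delta)$ and $K=\lfloor N/2\rfloor$, where $0<\delta\le1/2$ and $N\ge2$. The algorithm is then $(2,\delta)$-safe, has budget $N$, and has convex error $O(LR^2\min\{\log(1/\delta)/N^2,1/N\})$. It is not told $R$ or whether the problem is convex.

\section{The Price of Safety}
We now show that this dependence on $\delta$ is forced. The argument works at every order.

\begin{thm}[Lower bound]\label{thm:lower}
For each $p\ge1$ there is $c_p>0$ with the following property. Let $N\ge1$ be an integer, $B\ge1$ and $0\le\delta\le1/16$. Let $f_\mu(x)=\frac\mu2(x-R)^2$ on $\R$, where
\[
0<\mu R^2\le\frac{c_p}{B}\,\min\{N,\log(1/\delta)\}\,\frac{LR^{p+1}}{N^{p+1}} .
\]
Then every $(B,\delta)$-safe value-free method of order $p$ with budget $N$, started at $x_0=0$, satisfies $\E f_\mu(\hat x)>f_\mu(0)/16$.
\end{thm}

The proof uses safety only on coercive, piecewise polynomial functions of one variable. These are semialgebraic, so assuming compact level sets and the Kurdyka--{\L}ojasiewicz property, as in \cite{ZWJLT20}, does not help.

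Two consequences for $p=1$ are worth stating. First, a deterministic value-free method that guarantees descent at a checkpoint reached within $N$ queries has convex error $\Omega(LR^2/N)$ there. Hence no retuning of APG-restart with prescribed periods can both keep its descent guarantee and accelerate it.

Second, let $\kappa=L/\mu$ and $0<\delta\le1/16$. A $(2,\delta)$-safe value-free method needs $\Omega(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\})$ queries to reduce the expected gap of $\mu$-strongly convex functions by a factor of $16$, even if it knows $\mu$. Part 1 of Theorem~\ref{thm:convex} matches this, because $R^2\le2\Delta/\mu$.

For the upper bound at higher orders we use a different construction. It runs an accelerated method and then checks the result by sampling derivatives along a segment. Unlike Algorithm~\ref{alg}, it performs a test, needs $N$ and $R$ in advance, and is stated only for $g=0$. In return it achieves $B=1$.

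\begin{thm}[Upper bound at every order]\label{thm:audit}
For $p\ge1$, $N\ge4$ and $0\le\delta\le1/16$, there is a $(1,\delta)$-safe value-free method of order $p$ that makes at most $N$ queries and has the following property. If $f\in\cC_p(L)$ is convex with a minimizer within distance $R$ of $x_0$, then always
\[
f(\hat x)-f^*\le C_p\min\{N,\log(1/\delta)\}\frac{LR^{p+1}}{N^{p+1}},
\]
where $C_p$ depends only on $p$.
\end{thm}

Taking the largest admissible $\mu$ in Theorem~\ref{thm:lower} now gives the optimal rate.

\begin{coro}[Optimal safe rate]\label{cor}
For $p\ge1$, $B\ge1$, integers $N\ge4$ and $0\le\delta\le1/16$,
\[
\mathcal E_p(N,B,\delta)=\Theta\Big(\min\{N,\log(1/\delta)\}\,\frac{LR^{p+1}}{N^{p+1}}\Big),
\]
with constants that depend only on $p$ and $B$.
\end{coro}

The rates $N^{-p}$ and $N^{-(p+1)}$ are those of the basic and the accelerated tensor method \cite{Nes21}. For $p\ge2$ both are suboptimal in ordinary convex optimization. By Corollary~\ref{cor} they are exactly the optimal rates of safe value-free methods, with zero and with constant failure probability respectively.

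\section{Conclusion}
Without function values, a deterministic method cannot be both accelerated on convex problems and safe on nonconvex ones. Randomization makes this possible, at the cost of a factor $\min\{N,\log(1/\delta)\}$ in the convex error, and RAPG-restart attains this bound without performing any test.

These are complexity results. Our constants are large and unoptimized, and we report no experiments. We do not prove that the whole sequence converges under the Kurdyka--{\L}ojasiewicz property, nor that convex acceleration persists under adaptive restart rules.

\appendix
\section{Proof of Lemma~\ref{lem:env}}
Multiplying $f$ and $g$ by $\eta$ leaves every iterate unchanged and multiplies $F$, $h$, $G$ and $\Delta$ by $\eta$. In Appendices A--D we therefore take $\eta=1$ and $L=1/8$. We drop the index $k$ when it is fixed.

The function $F+\frac12\|\cdot-z\|^2$ is strongly convex, so it has a unique minimizer $P(z)$. It is standard that $h$ is then differentiable, with $\nabla h(z)=z-P(z)\in\partial F(P(z))$. The definition gives $F^*\le h\le F$, so $\inf h=F^*$.

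For two points $z,z'$, put $a=\nabla h(z)-\nabla h(z')$ and $b=P(z)-P(z')$. Monotonicity of $\partial g$ and smoothness of $f$ give $\inner ab\ge-\|b\|^2/8$. Hence $\|z-z'\|^2=\|a+b\|^2\ge\|a\|^2$, and $\nabla h$ is $1$-Lipschitz.

The map $u\mapsto\prox_g(z-\nabla f(u))$ is a $\frac18$-contraction with fixed point $P=P(z)$, and $\|z-P\|=\gamma$. Extend the sequence $u_j$ to all $j$. Then $u_j\to P$ and
\[
\tfrac78\gamma\le\|z-u_1\|\le\tfrac98\gamma,\qquad \|u_j-u_{j+1}\|\le\tfrac98\,8^{-j}\gamma .
\]
Since $G(z)=z-u_1$, this bounds $\|G(z)\|$. Since $\nabla h(z)=\sum_{j\ge0}(u_j-u_{j+1})$,
\[
r-\nabla h(z)=\sum_{j\ge1}\big(2^j\mathbf 1_{\{J\ge j\}}-1\big)(u_j-u_{j+1}).
\]
Each coefficient has mean zero and absolute value at most $2^j-1$. So the sum has mean zero, and its norm is at most $\frac98(\frac13-\frac17)\gamma\le\gamma/4$. This proves \eqref{eq:r}.

Smoothness of $h$ gives
\[
h(z-r)\le h(z)-\tfrac12\gamma^2+\tfrac12\|r-\nabla h(z)\|^2\le h(z)-\tfrac14\gamma^2 .
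\]
The point $u_1$ minimizes $\ell(x)=f(z)+\inner{\nabla f(z)}{x-z}+g(x)+\frac12\|x-z\|^2$. Smoothness of $f$ gives
\[
F(u_1)+\tfrac7{16}\|u_1-z\|^2\le\ell(u_1)\le\ell(P)\le h(z)+\tfrac1{16}\gamma^2 .
\]
Since $\frac7{16}(\frac78)^2-\frac1{16}\ge\frac14$, we get $F(u_1)\le h(z)-\gamma^2/4$. This proves \eqref{eq:desc}.\qed

\section{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}
\paragraph{The energy.} Let $v_k'=v_k-s(1-U_k)r_k$ be the momentum before damping. Define
\begin{gather*}
e_k=h(y_k)-F^*,\qquad T_k=\frac{\|v_k\|^2}{2s},\qquad T_k'=\frac{\|v_k'\|^2}{2s},\\
W_k=e_k+T_k,\qquad H_k=h(z_k)-F^*-\tfrac14\gamma_k^2+T_k' .
\end{gather*}
Whatever the restart decision, $\|v_{k+1}\|\le\|v_k'\|$. So \eqref{eq:desc} gives
\begin{equation}\label{eq:H}
0\le F(x_k)-F^*\le H_k,\qquad W_{k+1}\le e_{k+1}+T_k'\le H_k .
\end{equation}
By \eqref{eq:r}, $\|r\|\le\frac54\gamma$, and hence $\|r\|^2\le2\gamma^2$. Expanding $T'$ yields
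\begin{equation}\label{eq:step}
H\le W+X-(\tfrac14-s)\gamma^2,\qquad X:=h(z)-h(y)-(1-U)\inner rv .
\end{equation}
In the rest of this proof, expectations are conditional on $\cF_k$. By \eqref{eq:id} and \eqref{eq:r}, $\E X=0$.

Put $\Gamma^2=\E\gamma^2=\int_0^1\|\nabla h(y+uv)\|^2du$. The function $u\mapsto\|\nabla h(y+uv)\|$ varies by at most $\|v\|$ on $[0,1]$, and $\Gamma$ lies between its minimum and its maximum. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:X}
|\gamma-\Gamma|\le\|v\|,\qquad|h(z)-h(y)|\le\Gamma\|v\|,\qquad|X|\le(\Gamma+\tfrac54\gamma)\|v\| .
\end{equation}

Now define $M_{-1}=W_0\le\Delta$ and
\[
M_k=H_k+\frac1{20}\sum_{i\le k}\gamma_i^2,\qquad V_k=W_k+\frac1{20}\sum_{i<k}\gamma_i^2 .
\]
The first claim of the lemma follows from \eqref{eq:r} and \eqref{eq:H}, because $\frac1{20}(\frac89)^2\ge\frac8{210}=\frac1{210L}$. Moreover $V_k\le M_{k-1}$ by \eqref{eq:H}, and $M_k\le V_k+X-\gamma^2/6$ by \eqref{eq:step}. It remains to prove that $\E M_k^m\le V_k^m$.

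\paragraph{The moment bound.} If $V_k=0$, then $v=0$ and $y$ minimizes $h$, so $M_k=0$. Otherwise put $\theta=m/V_k$ and $Y=\theta(X-\gamma^2/6)$. Since $t\le\exp(t-1)$, we have $(M_k/V_k)^m\le\exp Y$. Since $V_k\ge T_k$,
\[
\theta\|v\|^2\le2sm=\tfrac1{250}.
\]
We show that $\E\exp Y\le1$ in two cases.

Suppose that $\Gamma\ge16\|v\|$. By \eqref{eq:X}, $\gamma\ge15\|v\|$ and $\Gamma\le\frac{16}{15}\gamma$. Then $X\le\frac1{15}(\frac{16}{15}+\frac54)\gamma^2\le\gamma^2/6$, so $Y\le0$ always.

Suppose that $\Gamma<16\|v\|$. Then $\gamma\le17\|v\|$, and \eqref{eq:X} gives
\[
|Y|\le\theta\|v\|\big(\Gamma+\tfrac54\gamma+\tfrac{17}6\gamma\big)\le\theta\|v\|(\Gamma+5\gamma)\le101\,\theta\|v\|^2\le1 .
\]
For $|Y|\le1$ we have $\exp Y\le1+Y+Y^2$. Also $\E(\Gamma+5\gamma)^2\le36\Gamma^2$. Therefore
\[
\E\exp Y\le1-\tfrac16\theta\Gamma^2+36\,\theta^2\|v\|^2\Gamma^2\le1-\big(\tfrac16-\tfrac{36}{250}\big)\theta\Gamma^2\le1 .
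\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:safe}}
By Lemma~\ref{lem:dyn}, $(M_k^m)$ is a nonnegative supermartingale that starts at or below $\Delta^m$. The maximal inequality gives $\PP\{\sup_kM_k>B\Delta\}\le B^{-m}$. This proves part 1 and, with $B=2$, the probability bound in part 3.

By Jensen's inequality, $(M_k)$ is also a nonnegative supermartingale. Optional stopping gives part 2, and monotone convergence gives the expectation bound in part 3.

Consequently, almost surely $\sup_kM_k<\infty$ and $z_k-x_k=G(z_k)\to0$. The vector $z_k-x_k+\nabla f(x_k)-\nabla f(z_k)$ belongs to $\partial F(x_k)$ and tends to zero. Since the graph of $\partial g$ is closed, every limit point of $\{x_k\}$ is critical.\qed

\section{Proof of Theorem~\ref{thm:convex}}
\paragraph{Part 1.} Let $x^*$ be the minimizer nearest to $y_0$. We keep the notation of Appendix~\ref{app:dyn} and add
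\[
D_k=\frac{\|y_k-x^*\|^2}{2s},\qquad I_k=\frac{\inner{y_k-x^*}{v_k}}s,\qquad I_k'=\frac{\inner{y_{k+1}-x^*}{v_k'}}s .
\]
For each $k$ all these variables are bounded, since $\|r_k\|\le\frac54\gamma_k$. Write $\E_k$ for expectation given $\cF_k$. The envelope $h$ is convex and $h(x^*)=F^*$. Using \eqref{eq:X} and Young's inequality,
\begin{equation}\label{eq:star}
\inner{\nabla h(z)}{z-x^*}\ge h(z)-F^*\ge e-\Gamma\|v\|,\qquad\Gamma\|v\|\le\tfrac12\Gamma^2+sT .
\end{equation}
The update rules give
\begin{align*}
I'&=I+2UT-(1-U)\inner{r}{z-x^*}-\tfrac1s\inner rv+(1-U)\|r\|^2,\\
D_{k+1}&=D+UI+U^2T-\tfrac1s\inner r{z-x^*}+\tfrac1{2s}\|r\|^2 .
\end{align*}
We take expectations and use \eqref{eq:r}, \eqref{eq:star}, $\|r\|^2\le2\gamma^2$ and $s\le1/500$:
\begin{align}
\E_kI'&\le I+T-\tfrac12e+\big(\tfrac12+\tfrac1s\big)\Gamma\|v\|+2\Gamma^2\le I-\tfrac12e+3T+\tfrac1s\Gamma^2,\label{eq:I}\\
\E_kD_{k+1}&\le D+\tfrac12I+\tfrac13T-\tfrac1s e+\tfrac1s\Gamma\|v\|+\tfrac1s\Gamma^2\le D+\tfrac12I-\tfrac1se+2T+\tfrac2s\Gamma^2 .\label{eq:D}
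\end{align}

Without restart, $v_{k+1}=\rho v'$ with $\rho=k/(k+32)$. So $W_{k+1}\le H-(1-\rho^2)T'$, where $\frac{32}{k+32}\le1-\rho^2\le1$. From $\|v\|^2\le2\|v'\|^2+2s^2\|r\|^2$ we get $T'\ge T/2-s\gamma^2$. Together with \eqref{eq:step}, this yields
\begin{equation}\label{eq:W}
\E_kW_{k+1}\le W-\frac{16}{k+32}\,T-\frac16\Gamma^2 .
\end{equation}

Define
\[
\Phi_k=A_kW_k+(k+31)I_k+62D_k,\qquad A_k=\frac{k(k-1)}4+\frac{6(k+124)}s .
\]
Then $A_{k+1}-A_k=\frac k2+\frac6s$ and, because $1/s\ge500$,
\begin{equation}\label{eq:A}
A_k\ge\frac{(k+31)^2}4+\frac{3(k+31)}s .
\end{equation}
Note that $(k+32)I_{k+1}=kI'_k$. Add \eqref{eq:W}, \eqref{eq:I} and \eqref{eq:D} with weights $A_{k+1}$, $k$ and $62$. The terms in $I$ and $D$ match those of $\Phi_k$, and we obtain
\[
\E_k\Phi_{k+1}-\Phi_k\le-\frac{56}s\,e+\Big(\frac{7k}2+124+\frac6s-\frac{16A_{k+1}}{k+32}\Big)T+\Big(\frac{k+124}s-\frac{A_{k+1}}6\Big)\Gamma^2 .
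\]
By \eqref{eq:A}, $16A_{k+1}/(k+32)\ge4k+128+48/s$, so the coefficient of $T$ is negative. The coefficient of $\Gamma^2$ is negative by the definition of $A_{k+1}$. Hence $\E\Phi_k\le\Phi_0$.

Since $e_0\le R^2/2$ and $v_0=0$, we have $\Phi_0\le403R^2/s$. Since $|I|\le2\sqrt{DT}$,
\[
(k+31)|I|\le62D+\frac{(k+31)^2}{62}\,T\le62D+\frac{A_k}2T .
\]
Thus $\Phi_k\ge A_kW_k/2$. With $k=K-1$, inequalities \eqref{eq:step} and \eqref{eq:A} give
\begin{equation}\label{eq:rate}
\E H_{K-1}\le\E W_{K-1}\le\frac{806R^2}{sK^2/4+3K}\le CLR^2\min\Big\{\frac m{K^2},\frac1K\Big\},
\end{equation}
where $C=8\cdot806\cdot2000$, because $8L=1$. Part 1 now follows from \eqref{eq:H}. The proof of \eqref{eq:rate} did not use $y_0\in\operatorname{dom}g$.

\paragraph{Part 2.} Put $a=\dist(y,X^*)$. Quadratic growth gives
\[
h(y)-F^*\ge\min_{t\ge0}\big\{\tfrac\mu2t^2+\tfrac12(a-t)^2\big\}=\frac{\mu a^2}{2(1+\mu)}\ge\frac{\mu a^2}4 .
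\]
Apply \eqref{eq:rate} to the period that starts at $Q=(t-1)q$:
\[
\E[H_{tq-1}\mid\cF_Q]\le\frac{4CLm}{\mu q^2}\,e_Q\le\tfrac12e_Q .
\]
By \eqref{eq:H}, $H_{tq-1}$ bounds both $e_{tq}$ and $F(x_{tq-1})-F^*$. Since $e_0\le\Delta$, induction on $t$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{Hidden steps.} Let $\psi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'$ proportional to $t^p(1-t)^p$ on $[0,1]$. Its derivatives of orders $1,\dots,p$ vanish outside $(0,1)$, and $\psi^{(p)}$ is Lipschitz with some constant $\Lambda_p\ge1$.

Divide $[0,R/2]$ into $8N$ open cells $(i\omega,(i+1)\omega)$ of width $\omega=R/(16N)$. Put
\[
a=\frac{L\omega^{p+1}}{2\Lambda_p},\qquad j=\min\big\{2N,\lfloor\tfrac14\log(1/\delta)\rfloor\big\},\qquad c_p=\frac1{16^{p+2}\Lambda_p}.
\]
Since $\delta\le1/16$, we have $j\ge1$ and $j\ge\frac18\min\{N,\log(1/\delta)\}$. The hypothesis on $\mu$ therefore gives $B\mu R^2\le ja$. For a set $S$ of $j$ cell indices, define
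\[
f_S(x)=f_\mu(x)+a\sum_{i\in S}\psi(x/\omega-i).
\]
The cells are disjoint, so the $p$-th derivative of the added term is $(L/2)$-Lipschitz. If $p\ge2$, then $f_\mu^{(p)}$ is constant. If $p=1$, then $\mu\le ja/R^2\le L/2$. In both cases $f_S\in\cC_p(L)$. Outside the cells of $S$, the oracle gives the same answers for $f_S$ as for $f_\mu$.

\paragraph{A fast method misses the steps.} Suppose that $\E f_\mu(\hat x)\le f_\mu(0)/16$. If $\hat x<R/2$, then $f_\mu(\hat x)>f_\mu(0)/4$. Apply Markov's inequality to this event and to the number of queries. With probability at least $1/2$, the run on $f_\mu$ returns $\hat x\ge R/2$ and makes at most $4N$ queries.

In such a run at least $4N$ cells contain no query. A uniformly random set $S$, drawn independently of the run, consists of such cells with probability at least
\[
\prod_{i=0}^{j-1}\frac{4N-i}{8N-i}\ge4^{-j}.
\]
By averaging, there is a fixed $S$ such that, with probability at least $2^{-2j-1}$, the run on $f_\mu$ avoids the cells of $S$ and returns $\hat x\ge R/2$. On this event the run on $f_S$ with the same random draws is identical.

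The output then lies beyond all the steps, so $f_S(\hat x)\ge ja>B\mu R^2/2=Bf_S(0)$. Since $f_S^*\ge0$ and $B\ge1$,
\[
f_S(\hat x)-f_S^*>B\,(f_S(0)-f_S^*).
\]
This happens with probability at least $2^{-2j-1}>2^{-4j}\ge\delta$, which contradicts safety.\qed

\section{Proof of Theorem~\ref{thm:audit}}
We use the following known result, from \cite{Nes83} for $p=1$ and \cite{Nes21} for $p\ge2$. There is a deterministic method of order $p$ that makes at most $2n$ queries and, for each convex $f\in\cC_p(L)$ with a minimizer $x^*$, returns $y$ with
\[
f(y)-f^*=O\big(L\|x_0-x^*\|^{p+1}/n^{p+1}\big).
\]
Here and below, implied constants depend only on $p$. Function values enter this method only as additive constants in its estimating functions, so it is value-free. On a nonconvex input we let it take any global minimizer in each of its subproblems, which are coercive.

\paragraph{The candidate.} Let $n=\lfloor N/4\rfloor$ and $\nu=L/n^{p+1}$. Apply the method above to $\tilde f=f+\nu\|\cdot-x_0\|^{p+1}$, whose $p$-th derivative is $O(L)$-Lipschitz \cite{RN20}. Call the result $y$.

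Suppose $f$ is convex with a minimizer within distance $R$ of $x_0$. Then $\min\tilde f\le f^*+\nu R^{p+1}$, so the minimizer of $\tilde f$ is also within distance $R$. Hence $\tilde f(y)\le f^*+O(\nu R^{p+1})$, and therefore
\begin{equation}\label{eq:cand}
\varepsilon:=f(y)-f^*=O(LR^{p+1}/n^{p+1}),\qquad\|y-x_0\|=O(R).
\end{equation}

\paragraph{The check.} If $y=x_0$, return it. Otherwise put
\[
\phi(t)=f(x_0+t(y-x_0)),\qquad b=\frac{L\|y-x_0\|^{p+1}}{n^p},\qquad\lambda=\min\{n,\ln(1/\delta)\}\ge1 .
\]
Query the points with parameters $t_i=i/n$, $i=1,\dots,n$. This gives the Taylor polynomial $P_i$ of $\phi'$ at $t_i$ of degree $p-1$. On the cell $(t_{i-1},t_i]$ it satisfies $|\phi'-P_i|\le b$. For $t$ in this cell, let $\chi(t)$ be the point of $[P_i(t)-b,P_i(t)+b]$ nearest to $\phi'(t_i)$. Then $|\chi-\phi'|\le2b$ for every $f\in\cC_p(L)$.

Next query one independent uniform point $\tau_i$ in each cell. Return $y$ if
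\begin{equation}\label{eq:test}
\int_0^1\chi(t)\,dt+\frac{2b\lambda}n\le0\qquad\text{and}\qquad\phi'(\tau_i)\le\chi(\tau_i)\ \text{ for all }i .
\end{equation}
Otherwise return $x_0$. At most $4n\le N$ queries are made in total.

\paragraph{Safety.} The point $y$ and the function $\chi$ are not random. Suppose that $f(y)>f(x_0)$ and that the first condition in \eqref{eq:test} holds. Let $\pi_i=\PP\{\phi'(\tau_i)>\chi(\tau_i)\}$. Then
\[
\frac{2b\lambda}n<\int_0^1(\phi'-\chi)\le\frac{2b}n\sum_{i=1}^n\pi_i ,
\]
so $\sum_i\pi_i>\lambda$. This is impossible if $\lambda=n$. Otherwise the second condition holds with probability $\prod_i(1-\pi_i)\le\exp(-\lambda)=\delta$. So the method is $(1,\delta)$-safe.

\paragraph{Accuracy.} Let $f$ be convex and put $\Delta=f(x_0)-f^*$. On the $i$-th cell,
\[
\phi'(t_{i-1})\le\phi'(t)\le\chi(t)\le\phi'(t_i),
\]
so the second condition in \eqref{eq:test} always holds. The first two and the last two cells contribute at most $8b/n$ to $\int_0^1(\chi-\phi')$. The remaining cells, if there are any, contribute at most
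\[
\frac{\phi'(1-2/n)-\phi'(2/n)}n\le\frac{\varepsilon+\Delta}2 .
\]
Indeed, convexity gives $\frac2n\phi'(1-\frac2n)\le\phi(1)-f^*$ and $-\frac2n\phi'(\frac2n)\le\phi(0)-f^*$.

Now $\int_0^1\phi'=\varepsilon-\Delta$. If $x_0$ is returned, the first condition in \eqref{eq:test} has failed, and so
\[
0<\varepsilon-\Delta+\frac{\varepsilon+\Delta}2+\frac{(8+2\lambda)b}n,\qquad\text{that is,}\qquad\Delta<3\varepsilon+\frac{(16+4\lambda)b}n .
\]
If $y$ is returned, the error is $\varepsilon$. By \eqref{eq:cand}, the error is $O(\lambda LR^{p+1}/n^{p+1})$ in both cases.\qed

\end{document}
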